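# The Computational Price of Oracle-Based Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

We study the best-case reward over the uncertainty set of Cao and Gao, which collects the estimates that a learning oracle returns when the responses are perturbed within an ellipsoid. For generalized linear models, we determine up to universal constants how conservative a polynomial-time bound on this reward must be, assuming P ≠ NP. If the largest and smallest slopes of the link have ratio $\kappa$, the best approximation ratio for the exploration bonus is of order $\kappa$. For logistic regression it is of order $\sqrt{\kappa\log\kappa}$ with unit weights and $\log\kappa$ with variance weights. In each case we find the entire trade-off between this ratio and an enlargement of the radius, and a single convex program attains all of it. We also settle the approximability of the projection step in generalized linear bandits, and identify the sample size, about $d^2$ in dimension $d$, at which the variance-weighted problem becomes tractable.

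*Key words*: contextual optimization; uncertainty set; generalized linear model; hardness of approximation; optimism principle

## 1. Introduction

Robust and optimistic decisions rely on the worst or best reward over a set of plausible parameters. Cao and Gao [5] proposed a general way to build such a set: perturb the observed responses by a limited amount, and keep every parameter that the learning oracle could then return. The set inherits the nonlinearity of the prediction model. It need not be convex, so they replace it by an ellipsoid obtained from Taylor expansions. They also contrast it with the sublevel sets of the loss used by Zhu et al. [18].

This raises the question of how much of the original set an efficient method can retain. The question is sharpest for generalized linear models. There each call to the oracle is a convex program and the admissible perturbations form an ellipsoid, so neither ingredient is difficult by itself.

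In this paper, we answer the question for these models. We allow a bound to be conservative in two ways. It may use a radius that is $\gamma$ times too large, and it may overstate the resulting exploration bonus by a factor $\beta$. More specifically,

(I) We give convex bounds with explicit trade-offs between $\beta$ and $\gamma$ (Section 3). They use a sublevel set of the loss when the perturbations have unit weights, and an enlarged ellipsoid when they have variance weights.

(II) We prove that improving any point of these trade-offs by more than a universal constant is NP-hard (Section 4). This is our main result. It holds at radii of the statistically relevant order $\sqrt d$, and it covers ordinary logistic regression with binary responses.

(III) We show that the projection step of Filippi et al. [7] is NP-hard to approximate within a small multiple of $\sqrt\kappa$, whereas constrained maximum likelihood approximates it within about $\sqrt\kappa/2$. For balanced logistic designs with variance weights, we show that the set is convex once the sample size exceeds a multiple of $d^2$, while hardness persists at sample size $d^{2-\delta}$ (Section 5).

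### Related Literature

*Confidence Sets for Generalized Linear Models.* With unit weights, the set of [5] is a sublevel set of the score norm that Filippi et al. [7] minimize in their projection step. Faury et al. [6] use a related set whose weighting matrix depends on the parameter. The non-convexity of these constructions is well known. Abeille et al. [1] relax the latter set to a likelihood sublevel set, and Sawarni et al. [15] give a convex substitute for a projection step. Our upper bounds follow this approach and use the self-concordance estimates of [4, 6]. To our knowledge, no hardness result was known for these problems, even for exact computation.

*Hardness in Estimation and Sensitivity Analysis.* Fitting a sigmoid by least squares is NP-hard [16], but that loss is non-convex, whereas our losses are convex. Moitra and Rohatgi [12] study the complexity of finding influential deletions in least squares. Their perturbations are combinatorial, and our problem has a closed form for least squares. Our reduction treats one coordinate of the score as a small neural network, in the spirit of hardness proofs for network verification [10]. It uses the classical multilinear formula for the independence number [2].

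The paper is organized as follows. Section 2 defines the problem, Sections 3 and 4 give the upper and lower bounds, and Section 5 contains the applications. All proofs appear after the references.

## 2. The Best-Case Reward over the Oracle-Based Set

We recall the uncertainty set in Section 2.1 and define our measure of conservatism in Section 2.2.

### 2.1. Prediction Model and Uncertainty Set

The data are features $A_i\in\mathbb R^d$, responses $Y_i$ and weights $\omega_i>0$, for $i=1,\dots,n$. Let $\phi$ be an increasing, continuously differentiable link with antiderivative $\Phi$. Define
$$
L(\theta)=\sum_i\big(\Phi(A_i^\top\theta)-Y_iA_i^\top\theta\big),\qquad V=\sum_i\omega_i^2A_iA_i^\top .
$$
We assume that $V$ is invertible and that $\nabla L$ has a root $\hat\theta$, the oracle's estimate. The set of [5, Section 2.2 and Example 3] is
$$
\mathcal S(\rho)=\Big\{\theta:\ \exists\,\varepsilon\in\mathbb R^n\ \text{with}\ \sum_i\big(Y_i+\varepsilon_i-\phi(A_i^\top\theta)\big)A_i=0,\ \ \sum_i\varepsilon_i^2/\omega_i^2\le\rho^2\Big\}.
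$$
The equation says that $\sum_i\varepsilon_iA_i=\nabla L(\theta)$. Taking its solution of least weighted norm gives
$$
\mathcal S(\rho)=\{\theta:\ \|\nabla L(\theta)\|_{V^{-1}}\le\rho\}. \tag{1}
$$

Let $\Theta\ni\hat\theta$ be the convex set of admissible parameters. For a decision with feature vector $a$, the best-case linear reward exceeds its estimate by the *exploration bonus*
$$
W(\rho)=\max\{a^\top(\theta-\hat\theta):\ \theta\in\mathcal S(\rho)\cap\Theta\}.
$$
Replacing $a$ by $-a$ gives the worst case.

### 2.2. Measuring Conservatism

DEFINITION 1. For $\beta,\gamma\ge1$, a *$(\beta,\gamma)$-bound* is a number $\widehat W$ with
$$W(\rho)\le\widehat W\le\beta\,W(\gamma\rho).$$

The first inequality preserves any coverage guarantee of $\mathcal S(\rho)$. The case $\gamma=1$ is the usual approximation ratio. The case $\beta=1$ measures conservatism by the radius alone, and applies equally to any increasing function of $a^\top\theta$.

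Write $\sigma(t)=1/(1+e^{-t})$. We consider three classes of instances.

- **(G) General link.** The weights equal one and $\Theta=\mathbb R^d$. The link is efficiently computable, with $0<\underline\kappa\le\phi'\le\bar\kappa$ and $\bar\kappa/\underline\kappa\le\kappa$.
- **(L) Logistic link.** The weights equal one, $\phi=\sigma$, and the responses are binary. For some $B\ge1$, $\Theta=\{\theta:|A_i^\top\theta|\le B\text{ for all }i\}$. Here $\bar\kappa=1/4$, $\underline\kappa=\sigma'(B)$, and $\kappa=\bar\kappa/\underline\kappa\in[e^B/4,e^B]$.
- **(LW) Logistic link with variance weights.** This is (L) with $\omega_i^2=\sigma'(A_i^\top\hat\theta)$.

Both choices of weights appear in [5]. The answer to our question is the function
$$
\beta^*(\gamma)=
\begin{cases}
\kappa/\gamma^2 & \text{in class (G)},\\[2pt]
\min\{\kappa/\gamma^2,\ \sqrt{\kappa B}/\gamma\} & \text{in class (L)},\\[2pt]
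B/\log(e\gamma) & \text{in class (LW)}.
\end{cases} \tag{2}
$$

## 3. Convex Confidence Bounds

Define the convex set
$$
\mathcal C(\rho)=
\begin{cases}
\{\theta\in\Theta:\ L(\theta)-L(\hat\theta)\le\rho^2/(2\underline\kappa)\} & \text{in classes (G) and (L)},\\[2pt]
\{\theta\in\Theta:\ \|\theta-\hat\theta\|_V\le(1+2B)\rho\} & \text{in class (LW)}.
\end{cases}
$$
The first has the form used in [18]. The second is the ellipsoid of [5], enlarged by the self-concordance factor of [6].

THEOREM 1 **(ACHIEVABLE TRADE-OFF).** *In each class, for every $\gamma\ge1$ and $\beta=\max\{1,6\beta^*(\gamma)\}$,*
$$
\mathcal S(\rho)\cap\Theta\subset\mathcal C(\rho),\qquad
\hat\theta+\beta^{-1}\big(\mathcal C(\rho)-\hat\theta\big)\subset\mathcal S(\gamma\rho)\cap\Theta .
$$
*Hence $\max_{\theta\in\mathcal C(\rho)}a^\top(\theta-\hat\theta)$ is a $(\beta,\gamma)$-bound for all these pairs simultaneously.*

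The proof is in Appendix EC.1. The maximum is a convex program, which can be solved to any prescribed precision in polynomial time [8].

## 4. Limits of Polynomial-Time Bounds

In this section, we show that Theorem 1 is optimal up to a constant. We describe the reduction in Section 4.1 and state its two properties in Section 4.2.

THEOREM 2 **(MATCHING HARDNESS).** *There is a universal constant $c_0\in(0,1)$ with the following property. Fix one of the three classes, a rational value of its parameter $\kappa$ or $B$, and numbers $\beta,\gamma\ge1$ with $\beta\le c_0\beta^*(\gamma)$. Then computing a $(\beta,\gamma)$-bound is NP-hard. This holds on instances with $n\asymp d$ and $\rho\asymp\sqrt d$, where the implied constants depend on the fixed parameters.*

Taking $\gamma=1$ gives the three ratios in the abstract. Taking $\beta=1$ shows that, with unit weights, the radius must be enlarged by a factor of order $\sqrt\kappa$, even for logistic regression.

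### 4.1. The Reduction

Let $\alpha(G)$ be the independence number of a graph $G$. We use the following consequence of the PCP theorem [3, 13]. There are an integer $D$ and a rational $\eta\in(0,1)$ such that, given a graph $G$ with $m$ vertices and maximum degree at most $D$, and an integer $1\le k\le m$, it is NP-hard to distinguish
$$
\alpha(G)\ge k+\eta m\qquad\text{from}\qquad\alpha(G)\le k. \tag{3}
$$
Below, $C,C_1,C_2,r_0$ denote constants depending only on $D$ and $\eta$.

The construction has integer parameters $j\ge1$, $\ell\ge0$, $r\ge\max\{r_0,j+2\}$ and $N\ge1$, and positive rational parameters $s,h$. None depends on the graph. Put $\tau=\log2$ and $p=\sigma(-j\tau)\le1/3$.

The vector $\theta$ has a coordinate $t_v$ for each vertex and three further coordinates $y,z,b$. Thus $d=m+3$. The reward is $a^\top\theta=z$. The observations come in groups with a common feature vector:

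| Group | Predictor $A_i^\top\theta$ | Multiplicity |
|---|---|---|
| vertex, for each $v$ | $t_v-z$ | $1$ |
| edge, for each edge $uv$ | $t_u+t_v+z$ | $1$ |
| guard, for each $v$ | $t_v-y+(j+2)b+z$ | $1$ |
| switch, for each sign | $\pm y-jb+z$ | $k/(1-2p)$ |
| brake | $z-jb$ | $\eta m/2$ |
| handle of $t_v$, for each $v$ | $s(t_v+4rb)-\ell b$ | $h$ |
| handle of $y$ | $sy-\ell b$ | $hm$ |
| anchor | $b$ | $Nm$ |

We call the first five types *gates*. Their total multiplicity is at most $Cm$. The handles make it cheap to move $t_v$ and $y$, and the anchor keeps $b$ nearly fixed. The anchor, handle and brake features span $\mathbb R^d$, so $V$ is invertible.

Define $\hat\theta$ by
$$\hat t_v=-4r\tau,\qquad \hat y=\hat z=0,\qquad \hat b=\tau,$$
and give each group the mean response $\sigma(A_i^\top\hat\theta)$. Then $\hat\theta$ is the logistic estimate.

Each predictor at $\hat\theta$ is an integer multiple of $\tau$, so the mean responses are rational. After multiplying all multiplicities by an integer $M$ that does not depend on the graph, we can realize them with binary responses. This multiplies $L$ and $V$ by $M$, and it leaves (1) unchanged if the radius is multiplied by $\sqrt M$. We therefore calculate with the multiplicities in the table.

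Let $\nu=hs^2\omega^2$, where $\omega$ is the weight of a handle observation. We use two settings:
$$
\begin{array}{lll}
\text{unit weights:} & j=1,\quad s=1/r,\quad h=r2^\ell, & \nu=2^\ell/r;\\
\text{variance weights:} & \ell=0,\quad s=h=1, & \nu=1/4 .
\end{array} \tag{4}
$$
In both, the radius is $\rho=C_1\sqrt{m/\nu}$ for a sufficiently large constant $C_1$.

### 4.2. Properties of the Construction

In the next two lemmas, the link is $\sigma$, either setting in (4) is in force, $\gamma\ge1$, and $N$ is sufficiently large in terms of $j,\ell,r,\gamma$.

LEMMA 1. *Suppose $\alpha(G)\ge k+\eta m$. Then some $\tilde\theta\in\mathcal S(\rho/2)$ has $\tilde z=r\tau$, and all predictors at $\hat\theta$ and $\tilde\theta$ have absolute value at most $\max\{8r,\ell\}\tau$. With unit weights and $r\le2^\ell$, it also satisfies $\|\tilde\theta-\hat\theta\|_V\le2^\ell\tau\rho/2$.*

LEMMA 2. *Suppose $\alpha(G)\le k$. Then every $\theta\in\mathcal S(2\gamma\rho)$ satisfies*
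$$
\sigma(z-j\tau)-p\le C_2\chi,\qquad\text{where }\ \chi=\frac{\gamma}{\sqrt{2^j\nu}}+2^{j-4r}.
$$

We sketch the idea here and give the proofs in Appendix EC.2. Perturbations have little direct effect on the equation for $z$, so $z$ can grow only if the other gates offset the brake. Raising $t_v$ helps to do so. The edge gates limit the gain to the size of an independent set, and the guards cancel it unless $y$ is raised too. Raising $y$ costs $k$ through the switch. A net gain is therefore available only when $\alpha(G)>k$.

Lemma 2 applies to all $\theta\in\mathbb R^d$. The gap is thus not created by the constraint $\theta\in\Theta$.

## 5. Applications

We first consider a standard step in bandit algorithms, and then the effect of the sample size.

### 5.1. The Projection Step in Generalized Linear Bandits

When the estimate leaves a known compact convex set $\Theta'$, Filippi et al. [7] replace it by a solution of
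$$
\min_{\theta\in\Theta'}\|\nabla L(\theta)\|_{V^{-1}}, \tag{5}
$$
with unit weights. Suppose that the slopes $\phi'(A_i^\top\theta)$, over all $i$ and $\theta\in\Theta'$, are positive and have ratio at most $\kappa$. Let $K=(\kappa+1)/(2\sqrt\kappa)$, the constant in Kantorovich's inequality.

PROPOSITION 1.

(I) *The minimizer of $L$ over $\Theta'$ solves (5) within a factor $K$.*

(II) *For logistic regression with a polytope $\Theta'\subset\Theta$, approximating (5) within a factor $c_0\sqrt\kappa$ is NP-hard whenever this factor is at least one.*

(III) *In class (G), let $\theta_0$ be the oracle's estimate for the responses $Y_i+K\rho\,A_i^\top V^{-1}a/\|a\|_{V^{-1}}$, where $a\neq0$. Then $a^\top(\theta_0-\hat\theta)$ is a $(1,K)$-bound.*

By (III) and Theorem 2, one additional oracle call achieves the optimal order of radius enlargement.

### 5.2. The Sample Size Needed for Tractability

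Polyak [14] observed that a smooth, regular image of a sufficiently small ball is convex. The next result is an explicit version for our set.

PROPOSITION 2. *In class (LW), if $\rho\max_i\|A_i\|_{V^{-1}}<1/2$, then $\mathcal S(\rho)$ is convex.*

Call a design *balanced* if $\max_i\|A_i\|_{V^{-1}}^2=O(d/n)$. For balanced designs and $\rho\asymp\sqrt d$, the exact problem is therefore convex once $n$ exceeds a constant multiple of $d^2$. Conditions of this kind are used in [9, 11] to obtain sharp confidence bounds. Here the exponent two is also necessary for worst-case tractability.

COROLLARY 1. *For every $\delta>0$, the hardness in Theorem 2 for class (LW) persists on balanced designs with $\rho\asymp\sqrt d$ and $n\ge d^{2-\delta}$.*

The proofs for this section are in Appendix EC.3.

## 6. Concluding Remarks

For generalized linear models, replacing the oracle-based set by a simple convex set loses no more than any polynomial-time method must, up to a constant. The weights matter greatly: for logistic regression, variance weights reduce the unavoidable ratio from $\sqrt{\kappa\log\kappa}$ to $\log\kappa$.

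Our lower bounds concern worst-case designs and large $\kappa$, and we have not optimized the constants. They do not imply that low regret is hard to achieve, since other confidence sets are available. It would be interesting to find the corresponding trade-off for the set of [6], whose weights vary with the parameter.

# Proofs of Statements

## Appendix EC.1: Proofs for Section 3

Since $|\sigma''|\le\sigma'$, we have
$$
e^{-|u|}\sigma'(t)\le\sigma'(t+u)\le e^{|u|}\sigma'(t). \tag{EC.1}
$$

*Proof of Theorem 1.* For $\theta\in\Theta$, write $\Delta=\theta-\hat\theta$, $\theta_\beta=\hat\theta+\Delta/\beta\in\Theta$, and $E(\theta)=L(\theta)-L(\hat\theta)$.

*Classes (G) and (L).* The Hessian of $L$ is at least $\underline\kappa V$ on $\Theta$ and at most $\bar\kappa V$ on all of $\mathbb R^d$. Therefore, for $\theta\in\Theta$,
$$
2\underline\kappa E(\theta)\le\|\nabla L(\theta)\|_{V^{-1}}^2\le2\bar\kappa E(\theta). \tag{EC.2}
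$$
The left inequality follows from $E(\theta)\le\nabla L(\theta)^\top\Delta-\underline\kappa\|\Delta\|_V^2/2$. The right one follows by comparing $L(\hat\theta)$ with $L(\theta-\bar\kappa^{-1}V^{-1}\nabla L(\theta))$.

The left inequality gives the first inclusion. For $\theta\in\mathcal C(\rho)$, convexity gives $E(\theta_\beta)\le E(\theta)/\beta$, so
$$
\|\nabla L(\theta_\beta)\|^2_{V^{-1}}\le\kappa\rho^2/\beta. \tag{EC.3}
$$
This proves the second inclusion in class (G).

In class (L), $E(\theta)$ is a sum of terms of the form $e_t(u)=\Phi(t+u)-\Phi(t)-\sigma(t)u$, with $t=A_i^\top\hat\theta$ and $u=A_i^\top\Delta\in[-2B,2B]$. We claim that
$$
e_t(u/\beta)\le(2+|u|)\,e_t(u)/\beta^2 .
$$
If $|u|\ge\beta$, this follows from $e_t(u/\beta)\le e_t(u)/\beta$. If $|u|<\beta$, integrating (EC.1) twice gives
$$
e_t(u/\beta)\le\sigma'(t)\frac{u^2}{\beta^2},\qquad
e_t(u)\ge\sigma'(t)\big(e^{-|u|}-1+|u|\big)\ge\sigma'(t)\frac{u^2}{2+|u|},
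$$
which proves the claim. Thus $E(\theta_\beta)\le4BE(\theta)/\beta^2$, and the right side of (EC.3) can also be replaced by $4\kappa B\rho^2/\beta^2$. For our choice of $\beta$, one of these two bounds is at most $\gamma^2\rho^2$.

*Class (LW).* By (EC.1) and $\int_0^1e^{-2Bu}\,du\ge1/(1+2B)$, we have
$$\nabla L(\theta)^\top\Delta\ge\|\Delta\|_V^2/(1+2B).$$
The Cauchy–Schwarz inequality gives the first inclusion.

Between $\hat\theta$ and $\theta_\beta$, the Hessian is at most $e^{2B/\beta}V$. Put $x=3B/\beta\le\frac12\log(e\gamma)$. For $\theta\in\mathcal C(\rho)$,
$$
\|\nabla L(\theta_\beta)\|_{V^{-1}}\le e^{2B/\beta}(1+2B)\rho/\beta\le xe^x\rho\le e^{2x-1}\rho\le\gamma\rho. \qquad\square
$$

## Appendix EC.2: Proofs for Section 4

Write $R=r\tau$ and $F=\partial L/\partial z$. Only the gates involve $z$, so
$$
\begin{aligned}
F(\theta)={}&-\sum_v\big[\sigma(t_v-z)-\sigma(-4R)\big]
+\sum_{uv}\big[\sigma(t_u+t_v+z)-\sigma(-8R)\big]\\
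&+\sum_v\big[\sigma(t_v-y+(j+2)b+z)-\sigma(-4R+(j+2)\tau)\big]\\
&+\frac{k}{1-2p}\big[\sigma(y-jb+z)+\sigma(-y-jb+z)-2p\big]\\
&+\frac{\eta m}{2}\big[\sigma(z-jb)-p\big],
\end{aligned} \tag{EC.4}
$$
where $uv$ ranges over the edges. Each of the five terms is nondecreasing in $z$.

### EC.2.1. Proof of Lemma 1

Let $I$ be an independent set with $|I|\ge k+\eta m$. Obtain $\theta^-$ from $\hat\theta$ by setting $z=R$. Obtain $\theta^+$ from $\theta^-$ by setting $y=5R$, and $t_v=2R$ for $v\in I$. By monotonicity, $F(\theta^-)\ge F(\hat\theta)=0$.

At $\theta^+$, the vertex predictors equal $R$ on $I$. Since $I$ is independent and $j+2\le r$, every edge predictor and every guard predictor is at most $-R$. So is the second switch predictor. Using $\sigma(-R)\le2^{-r}$, we get
$$
F(\theta^+)\le-|I|+k+\eta m/2+Cm2^{-r}<0
$$
when $r_0$ is large enough. Hence some $\tilde\theta$ on the segment $[\theta^-,\theta^+]$ has $F(\tilde\theta)=0$. It satisfies
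$$
\tilde z=R,\qquad\tilde b=\tau,\qquad0\le\tilde t_v-\hat t_v\le6R,\qquad0\le\tilde y\le5R .
$$

At $\hat\theta$, $\theta^-$ and $\theta^+$, all gate predictors lie in $[-8R,8R]$, so the same is true at $\tilde\theta$. The handle predictors lie in $[-\ell\tau,(6-\ell)\tau]$ with unit weights, and in $[0,6R]$ with variance weights. The anchor predictor is $\tau$. This proves the bound on the predictors.

Next we construct $\varepsilon$ with $\sum_i\varepsilon_iA_i=\nabla L(\tilde\theta)$, supported on the handles and the anchor. The $z$-coordinate of this equation holds because $F(\tilde\theta)=0$.

The handle of $t_v$ contributes at most $hs\,2^{6-\ell}=64$ to $|\partial_{t_v}L(\tilde\theta)|$ with unit weights, and at most $1$ with variance weights. The same bounds, multiplied by $m$, hold for $y$. Adding the gates,
$$
|\partial_{t_v}L(\tilde\theta)|\le D+66,\qquad|\partial_yL(\tilde\theta)|\le71m .
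$$
Perturb each observation in the handle of $t_v$ by $\partial_{t_v}L(\tilde\theta)/(hs)$, and each observation in the handle of $y$ by $\partial_yL(\tilde\theta)/(hms)$. This solves the equations for all $t_v$ and for $y$. Its contribution to $\sum_i\varepsilon_i^2/\omega_i^2$ is
$$
\sum_v\frac{(\partial_{t_v}L(\tilde\theta))^2}{\nu}+\frac{(\partial_yL(\tilde\theta))^2}{m\nu}\le\frac{Cm}{\nu}.
$$

The anchor has zero residual at $\tilde\theta$. The remaining error in the equation for $b$ is therefore at most $Pm$, where $P$ depends only on $j,\ell,r$. Spread this error equally over the anchor, whose squared weights are at least $2/9$. The additional contribution is at most $9P^2m/(2N)$, which is at most $m/\nu$ for large $N$. Thus $\tilde\theta\in\mathcal S(\rho/2)$ if $C_1$ is large enough.

Finally, consider unit weights with $r\le2^\ell$. From $\hat\theta$ to $\tilde\theta$, each gate predictor changes by at most $16R$ and each handle predictor by at most $6\tau$. Hence
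$$
\|\tilde\theta-\hat\theta\|_V^2\le Cm(r^2+r2^\ell)\le2C\,4^\ell m/\nu,
$$
which gives the last claim for large $C_1$. $\square$

### EC.2.2. Proof of Lemma 2

*Step 1: a bound for $b=\tau$.* We show that, for $b=\tau$, $z\ge0$ and all real $t_v,y$,
$$
F(\theta)\ge\frac{\eta m}{2}\big[\sigma(z-j\tau)-p\big]-Cm2^{j-4r}. \tag{EC.5}
$$
By monotonicity, it suffices to bound the first four terms of (EC.4) at $z=0$. There the switch term equals $kQ$, where
$$
Q=\frac{\sigma(y-j\tau)+\sigma(-y-j\tau)-2p}{1-2p}
=1-\frac{1+\cosh(j\tau)}{\cosh y+\cosh(j\tau)}.
$$
In particular, $0\le Q\le1$ and $1-Q\le\min\{1,2^{j+2}e^{-y}\}$.

The logistic function satisfies
$$\sigma(t+u)\ge\min\{1,e^u\}\,\sigma(t),\qquad \sigma(t+u)\ge\sigma(t)\sigma(u).$$
With $x_v=\sigma(t_v)$, these give
$$
\sigma(t_v-y+(j+2)\tau)\ge(1-Q)x_v,\qquad\sigma(t_u+t_v)\ge Qx_ux_v .
$$
The first four terms therefore sum to at least
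$$
Q\Big(k-\sum_vx_v+\sum_{uv}x_ux_v\Big)-Cm2^{j-4r}.
$$
Select each vertex independently with probability $x_v$, and delete an endpoint of every selected edge. The result is an independent set, so $\sum_vx_v-\sum_{uv}x_ux_v\le\alpha(G)\le k$. This proves (EC.5).

*Step 2: the anchor.* Let $\theta\in\mathcal S(2\gamma\rho)$. By (1) and the Cauchy–Schwarz inequality, every coordinate $w$ satisfies
$$
|\partial_wL(\theta)|\le2\gamma\rho\sqrt{V_{ww}}. \tag{EC.6}
$$
All residuals and weights have absolute value at most one. Hence, for some $P'$ depending only on $j,\ell,r$,
$$
\big|\partial_bL(\theta)-Nm(\sigma(b)-2/3)\big|\le P'm,\qquad V_{bb}\le(N+P')m .
$$
It follows that
$$
|\sigma(b)-2/3|\le\frac{P'+2\gamma C_1\sqrt{(N+P')/\nu}}{N}.
$$
The right side does not depend on the graph and tends to zero as $N\to\infty$. For large $N$ we therefore have $j|b-\tau|\le(2^j\nu)^{-1/2}$. Since $F$ is $Cjm$-Lipschitz in $b$, replacing $b$ by $\tau$ changes $F$ by at most $Cm\chi$.

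*Step 3: conclusion.* We have $V_{zz}\le Cm2^{-j}$. With unit weights this holds because $j=1$. With variance weights it holds because every gate has fitted probability at most $2^{-j}$. Thus (EC.6) gives $F(\theta)\le Cm\chi$. Together with Step 2 and (EC.5), this proves the lemma for $z\ge0$. For $z<0$ the left side of the claimed inequality is negative. $\square$

### EC.2.3. Proof of Theorem 2

The constants $C_1,C_2$ do not depend on $r_0$. Enlarge $r_0\ge3$ so that $C_22^{-3r_0}\le1/12$. Fix $c_1\in(0,1]$ with $C_2\sqrt{c_1}\le1/12$.

In each class we show that $W(\rho)\ge R$ in the first case of (3), and that
$$
W(2\gamma\rho)\le CR/\beta^*(\gamma) \tag{EC.7}
$$
in the second. For small $c_0$, a $(\beta,\gamma)$-bound at any radius in $[\rho,2\rho]$ is then at least $R$ in the first case and at most $R/2$ in the second. This interval lets us choose a rational radius after the replication by $M$. All parameters of the construction are independent of the graph, so the reduction takes polynomial time and has $n\asymp d$ and radius of order $\sqrt d$.

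*Class (L).* Use unit weights with
$$
\ell=\lfloor B/\tau\rfloor,\qquad r=\big\lfloor\min\{\ell/8,\ c_12^\ell/\gamma^2\}\big\rfloor .
$$
Then $2^\ell\asymp\kappa$. The hypothesis implies $\kappa/\gamma^2\ge1/c_0$, so $r\ge r_0$ for small $c_0$. By Lemma 1, $\hat\theta,\tilde\theta\in\Theta$ and $W(\rho)\ge R$ in the first case. The bound on the predictors at $\hat\theta$ holds in the second case as well.

In the second case, put $x=\gamma\sqrt{r2^{-\ell}}\le\sqrt{c_1}$. Then $\chi\le x+2^{1-4r}$ and $C_2\chi\le1/6$. Lemma 2 gives $\sigma(z-\tau)\le1/2$, that is, $z\le\tau$. Since $\sigma'\ge2/9$ on $[-\tau,0]$, it also gives $z\le\frac92C_2\chi$.

Moreover, $2^{-4r}\le Cx$. If $r=\lfloor\ell/8\rfloor$, this follows from $2^{-4r}\le16\cdot2^{-\ell/2}$. Otherwise it follows from $x\ge\sqrt{c_1/2}$. Therefore
$$
W(2\gamma\rho)\le Cx=\frac{C}{\tau}\cdot\frac{R\gamma}{\sqrt{r2^\ell}}. \tag{EC.8}
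$$
As $r\asymp\min\{B,\kappa/\gamma^2\}$, this is (EC.7).

*Class (G).* Use unit weights with $\ell=\lfloor\log_2\kappa\rfloor$ and $r=\lfloor c_12^\ell/\gamma^2\rfloor$. Again $r\ge r_0$ for small $c_0$, and $r\le2^\ell$.

Put $\mu=1/(2^\ell\tau)$. Replace the link by $\sigma(t)+\mu t$, whose slope ratio is at most $1+2^\ell\tau/4\le\kappa$. Add the rational number $\mu A_i^\top\hat\theta$ to each response. If $L$ still denotes the logistic loss, the new gradient is
$$
\nabla L(\theta)+\mu V(\theta-\hat\theta),
$$
and its root is $\hat\theta$. By Lemma 1, its $V^{-1}$-norm at $\tilde\theta$ is at most $\rho/2+\rho/2$. This settles the first case.

Since $\nabla L(\theta)^\top(\theta-\hat\theta)\ge0$, the new gradient has $V^{-1}$-norm at least $\|\nabla L(\theta)\|_{V^{-1}}$. The new uncertainty set is thus contained in the logistic one, and the derivation of (EC.8) applies. As $r\asymp\kappa/\gamma^2$, we obtain (EC.7).

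*Class (LW).* Fix an integer $j_0\ge1$ with $C_22^{1-j_0/2}\le1/12$. Use variance weights with
$$
j=\lceil2\log_2\gamma\rceil+j_0,\qquad r=\lfloor B/(8\tau)\rfloor .
$$
The hypothesis implies $B\ge\log(e\gamma)/c_0$, so $r\ge\max\{r_0,j+2\}$ for small $c_0$. Lemma 1 settles the first case.

In the second case, $C_2\chi\le1/6$ and $p\le1/3$. Lemma 2 gives $z\le j\tau=Rj/r$. Since $j/r\le C\log(e\gamma)/B$, this is (EC.7). $\square$

## Appendix EC.3: Proofs for Section 5

In the first two proofs, we change coordinates so that $V=I$.

*Proof of Proposition 1.* Let $J$ be symmetric with spectrum in $[\lambda,\kappa\lambda]$, where $\lambda>0$. Expanding $g^\top(J-\lambda I)(\kappa\lambda I-J)g\ge0$ gives Kantorovich's inequality in the form
$$
(1+\kappa)\lambda\,g^\top Jg\ge\|Jg\|^2+\kappa\lambda^2\|g\|^2\ge2\sqrt\kappa\,\lambda\|g\|\|Jg\| .
$$
Take two points $\theta_0,\theta$ in the region where the slope bounds hold. Put $g=\nabla L(\theta_0)$, and let $J$ be the inverse of the average Hessian on the segment between them. Then $J\nabla L(\theta)=Jg+\theta-\theta_0$, and so
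$$
\|Jg\|\,\|\nabla L(\theta)\|\ge g^\top J\nabla L(\theta)\ge K^{-1}\|g\|\|Jg\|+g^\top(\theta-\theta_0). \tag{EC.9}
$$

For (I), let $\theta_0$ be the constrained minimizer. The last term of (EC.9) is nonnegative for every $\theta\in\Theta'$, so $\|g\|\le K\|\nabla L(\theta)\|$.

For (III), the refitted estimate has $g=K\rho\,a/\|a\|$, so $\theta_0\in\mathcal S(K\rho)$. If $a^\top\theta>a^\top\theta_0$, then (EC.9) gives $\|\nabla L(\theta)\|>\rho$. Hence $W(\rho)\le a^\top(\theta_0-\hat\theta)\le W(K\rho)$.

For (II), use the instances for class (L) with $\beta=1$ and $\gamma=c_0\sqrt\kappa$. These values satisfy the hypothesis of Theorem 2. Let $\Theta'=\Theta\cap\{z\ge z_0\}$ for a rational $z_0\in(R/2,R]$. This polytope contains $\theta^-$. The value of (5) is at most $\rho$ in the first case of (3), and it exceeds $2\gamma\rho$ in the second. $\square$

*Proof of Proposition 2.* Write $g=\nabla L$, $H=\nabla^2L$, $\bar A=\max_i\|A_i\|$ and $\lambda=\rho\bar A<1/2$. With variance weights, $H(\hat\theta)=I$. Let $u=\|\theta-\hat\theta\|$. By (EC.1), and by integration along the segment from $\hat\theta$,
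$$
H(\theta)\succeq e^{-\bar Au}I,\qquad\|g(\theta)\|\ge(1-e^{-\bar Au})/\bar A .
$$
Thus $e^{-\bar Au}\ge1-\lambda$ on $\mathcal S(\rho)$. The set is therefore compact, and $H\succeq(1-\lambda)I$ on it. At each of its points,
$$
\nabla^2\tfrac12\|g\|^2=H^2+\sum_i\sigma''(A_i^\top\theta)(A_i^\top g)A_iA_i^\top\succeq H^2-\lambda H\succ0 .
$$
Hence $\mathcal S(\rho)$ is locally convex.

The map $g$ is injective and is a local diffeomorphism. So $g(\mathcal S(\rho))$ is a nonempty, closed and relatively open subset of the closed ball of radius $\rho$, and must equal that ball. Thus $\mathcal S(\rho)$ is homeomorphic to a ball, and in particular connected. By the Tietze–Nakajima theorem [17], a closed, connected, locally convex subset of $\mathbb R^d$ is convex. $\square$

*Proof of Corollary 1.* Implied constants here may depend on the fixed parameters, but not on the graph. In the instance for class (LW), all features have norm $O(1)$. The smallest eigenvalue of $V$ is also bounded away from zero. Indeed, for any $\theta$, the anchor gives $mb^2=O(\theta^\top V\theta)$, after which the handles and the brake give $\sum_vt_v^2+my^2+mz^2=O(\theta^\top V\theta)$.

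Fix an even integer $q$ with $1/(q+1)<\delta$. Replicate the instance $m^q$ times and multiply its radius by $m^{q/2}$. Then add $m^{q+1}$ new coordinates. For each, add $2m^q$ observations whose feature is the corresponding unit vector, with half of their responses equal to one.

The loss, the matrix $V$ and the set $\Theta$ all split between the old and new coordinates. The gradient in the new coordinates vanishes at zero. The gap in Theorem 2 is therefore unchanged. The new instance has
$$
d\asymp m^{q+1},\qquad \rho\asymp\sqrt d,\qquad n\asymp m^{2q+1}\asymp d^{2-1/(q+1)},
$$
and $\max_i\|A_i\|^2_{V^{-1}}=O(m^{-q})=O(d/n)$. Thus the design is balanced, and $n\ge d^{2-\delta}$ for all large $m$. $\square$
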